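**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Short Proof of the Liu–Kang–Ume Theorem on General Nonlinear Implicit Variational Inequalities

We give a short, self-contained proof of the main theorem of Liu, Kang, and Ume on general nonlinear implicit variational inequalities in a real Hilbert space. Under their Lipschitz, monotonicity, approximation, and parameter conditions, the problem has exactly one solution, their perturbed three-step process with errors converges to it, and the process is stable if its outer step sizes are bounded away from zero. The proof consists of one Lipschitz estimate and one scalar recursion, and it quotes only the Banach contraction principle. One of the original resolvent hypotheses is not needed, and the series of outer errors need only converge, not necessarily absolutely.

## 1. Introduction

Perturbed algorithms for variational inclusions, in which the multivalued operator is replaced at each step by an approximation, were studied by Hassouni and Moudafi [1] in 1994. In 2000, Noor [2] proposed three-step schemes for variational inequalities. In 2003, Fang and Huang [3] extended the resolvent method to $H$-monotone operators, and in 2004, Liu and Kang [4] analyzed a perturbed three-step scheme with errors. In 2008, Liu, Kang, and Ume [5, Theorem 3.5] combined these developments in a theorem on existence, uniqueness, convergence, and stability. Their proof estimates the exact and the perturbed resolvent mappings separately. It then derives one recursive inequality for convergence and another for stability, and resolves each by a lemma of L. S. Liu [6].

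We know of no other proof of that theorem. Contraction arguments for the inclusion $0\in A(u)+W(u)$, without perturbations or errors, can be found in [7, 8]. Cortild and Peypouquet [9] treat inexact iterations of varying contractions, but with square-summable errors and step sizes bounded away from zero, so their results do not cover it.

In this paper, we prove the theorem of [5] with its original constants. We keep its fixed point formulation and shorten the argument in three ways.

1. Only the perturbed mappings are estimated. The exact mapping is their pointwise limit and inherits the bound. This removes the second estimate, together with the hypothesis [5, (3.8)] on which it depends.
2. The iterates are shifted by the tail of the error series. This makes the outer error negligible relative to the step size, and the lemma of [6] is no longer needed.
3. Convergence and stability are obtained as two cases of one implication.

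The devices themselves are not new. Convergent sequences of contractions are a classical subject [10], and the tail shift comes from stochastic approximation (see, e.g., [11], and [12] for a deterministic theorem with a convergent error series).

## 2. Preliminaries

Let $X$ be a real Hilbert space. We exclude the trivial case $X=\{0\}$. The data are an element $f\in X$, operators $H,g,m,A,B,C,D,E:X\to X$ and $N,M:X\times X\to X$, and a multivalued operator $W:X\times X\to 2^X$. The *general nonlinear implicit variational inequality* of [5] asks for $u\in X$ with

$$f\in N(Au,Bu)-M(Cu,Du)+W\big((g-m)u,Eu\big). \tag{2.1}$$

The inclusion $0\in A(u)+W(u)$ of [3] is a special case.

**Definition 2.1.** Let $S:X\to X$. In the following, the constants are positive and the inequalities are required for all $x,y,w\in X$.

(a1) $S$ is *strongly monotone* with constant $s$ if $\langle Sx-Sy,x-y\rangle\ge s\|x-y\|^2$.

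(a2) $A$ is *strongly monotone* with constant $\alpha$ with respect to $S$ and the first argument of $N$ if
$$\langle N(Ax,w)-N(Ay,w),Sx-Sy\rangle\ge\alpha\|x-y\|^2.$$

(a3) $C$ is *relaxed Lipschitz* with constant $\gamma$ with respect to $S$ and the first argument of $M$ if
$$\langle M(Cx,w)-M(Cy,w),Sx-Sy\rangle\le-\gamma\|x-y\|^2.$$

(a4) $D$ is *relaxed monotone* with constant $\delta$ with respect to $S$ and the second argument of $M$ if
$$\langle M(w,Dx)-M(w,Dy),Sx-Sy\rangle\ge-\delta\|x-y\|^2.$$

**Definition 2.2** (see [3]). An operator $V:X\to2^X$ is *$H$-monotone* if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in Vx$ and $v'\in Vx'$, and $H+\rho V$ is onto for every $\rho>0$.

**Lemma 2.3** (see [3]). *If $H$ is strongly monotone with constant $s$, $V$ is $H$-monotone, and $\rho>0$, then $(H+\rho V)^{-1}$ is a single-valued $s^{-1}$-Lipschitz mapping defined on all of $X$.*

*Proof.* It is defined everywhere because $H+\rho V$ is onto. If $z\in(H+\rho V)x$ and $z'\in(H+\rho V)x'$, then
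$$s\|x-x'\|^2\le\langle z-z',x-x'\rangle\le\|z-z'\|\,\|x-x'\|,$$
which gives the other two assertions. $\square$

## 3. Existence, convergence, and stability

Fix $\rho>0$, and let $H_n:X\to X$ and $W_n:X\times X\to2^X$ be given for $n\ge0$. Throughout this section, $H$ and $H_n$ are strongly monotone with constants $s$ and $s_n$. For every $x\in X$, the operator $W(\cdot,Ex)$ is $H$-monotone and $W_n(\cdot,Ex)$ is $H_n$-monotone. Write $S=H\circ(g-m)$ and

$$
\begin{gathered}
Yx=Sx-\rho N(Ax,Bx)+\rho M(Cx,Dx)+\rho f,\\
R_x=\big(H+\rho W(\cdot,Ex)\big)^{-1},\qquad R_{n,x}=\big(H_n+\rho W_n(\cdot,Ex)\big)^{-1},\\
Fx=x-(g-m)x+R_x(Yx),\qquad F_nx=x-(g-m)x+R_{n,x}(Yx).
\end{gathered}\tag{3.1}
$$

**Lemma 3.1** (see [5]). *The solutions of (2.1) are exactly the fixed points of $F$.*

*Proof.* The equation $Fu=u$ says that $(g-m)u=R_u(Yu)$, that is, $Yu\in Su+\rho W((g-m)u,Eu)$. Cancelling $Su$ and dividing by $\rho$ turns this into (2.1). $\square$

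In this notation, the process of [5] takes the following form.

**Algorithm 3.2.** Let $\{a_n\},\{b_n\},\{c_n\}\subset[0,1]$ and $\{p_n\},\{q_n\},\{r_n\}\subset X$ satisfy

$$\sum_{n=0}^\infty a_n=\infty,\qquad \sum_{n=0}^\infty p_n\ \text{converges in }X,\qquad \|q_n\|\to0,\qquad b_n\|r_n\|\to0. \tag{3.2}$$

Starting from any $u_0\in X$, compute

$$
\begin{aligned}
w_n&=(1-c_n)u_n+c_nF_nu_n+r_n,\\
v_n&=(1-b_n)u_n+b_nF_nw_n+q_n,\\
u_{n+1}&=(1-a_n)u_n+a_nF_nv_n+p_n.
\end{aligned}\tag{3.3}
$$

The *residuals* $\epsilon_n$ of an arbitrary sequence $\{x_n\}\subset X$ are defined by

$$
\begin{aligned}
z_n&=(1-c_n)x_n+c_nF_nx_n+r_n,\\
y_n&=(1-b_n)x_n+b_nF_nz_n+q_n,\\
\epsilon_n&=\|x_{n+1}-(1-a_n)x_n-a_nF_ny_n-p_n\|.
\end{aligned}\tag{3.4}
$$

Stability, in the sense of Harder and Hicks [13], means that $\epsilon_n\to0$ forces $\{x_n\}$ to converge to the solution. We write $\epsilon_n=o(a_n)$ if, for each $\tau>0$, we have $\epsilon_n\le\tau a_n$ for all large $n$.

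**Theorem 3.3.** *In the setting above, assume the following, all named constants in (b1)–(b3) being positive.*

*(b1) The operators $H,g,m,A,B,C,D,E$ have Lipschitz constants $h,t,q,a,b,c,d,e$, in this order. In their first and second arguments, $N$ has Lipschitz constants $i,j$ and $M$ has Lipschitz constants $k,l$.*

*(b2) The operator $g$ is strongly monotone with constant $p$, and $A,C,D$ satisfy (a2), (a3), (a4) with $S=H\circ(g-m)$ and constants $\alpha,\gamma,\delta$.*

*(b3) We have $s_n\to s$, and there are constants $\eta_n\to\eta$ such that, for all $x,y,z\in X$,*

$$\|R_{n,x}(z)-R_{n,y}(z)\|\le\eta_n\|Ex-Ey\|\quad(n\ge0), \tag{3.5}$$

$$\lim_{n\to\infty}\|R_{n,x}(Yx)-R_x(Yx)\|=0. \tag{3.6}$$

*(b4) With $\mu=h(t+q)$ and*

$$
\begin{gathered}
P=\sqrt{1-2p+t^2}+q+\eta e,\\
T=jb+\sqrt{\mu^2-2\gamma+k^2c^2}+\sqrt{\mu^2+2\delta+l^2d^2},\\
J=i^2a^2-T^2,\qquad K=\alpha-s(1-P)T,\qquad L=\mu^2-s^2(1-P)^2,
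\end{gathered}\tag{3.7}
$$

*we have $P+s^{-1}\rho T<1$, and one of the following holds:*

$$J>0,\qquad |K|>\sqrt{LJ},\qquad |\rho-KJ^{-1}|<J^{-1}\sqrt{K^2-LJ}; \tag{3.8}$$

$$J<0,\qquad |\rho-KJ^{-1}|>-J^{-1}\sqrt{K^2-LJ}. \tag{3.9}$$

*Then (2.1) has exactly one solution $u$, and every sequence $\{x_n\}\subset X$ satisfies*

$$\epsilon_n=o(a_n)\quad\Longrightarrow\quad x_n\to u\quad\Longrightarrow\quad\epsilon_n\to0. \tag{3.10}$$

*In particular, the iterates $u_n$ of Algorithm 3.2 converge strongly to $u$. If also $a_n\ge\beta>0$ for all $n$, then $x_n\to u$ is equivalent to $\epsilon_n\to0$.*

*Proof.* **Step 1: existence and uniqueness.** Fix $x\ne y$. Put $r=\|x-y\|$ and $\Delta=Sx-Sy$, so that $\|\Delta\|\le\mu r$. With

$$
\begin{aligned}
N_1&=N(Ax,Bx)-N(Ay,Bx),& N_2&=N(Ay,Bx)-N(Ay,By),\\
M_1&=M(Cx,Dx)-M(Cy,Dx),& M_2&=M(Cy,Dx)-M(Cy,Dy),
\end{aligned}
$$

we have

$$Yx-Yy=(\Delta-\rho N_1)-\rho N_2+\rho(\Delta+M_1)-\rho(\Delta-M_2). \tag{3.11}$$

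Here $\|N_2\|\le jbr$. Expanding squares and using (b1) and (b2) gives

$$
\begin{aligned}
\|\Delta-\rho N_1\|^2&\le(\mu^2-2\rho\alpha+\rho^2i^2a^2)r^2=:\sigma^2r^2\qquad(\sigma\ge0),\\
\|\Delta+M_1\|^2&\le(\mu^2-2\gamma+k^2c^2)r^2,\\
\|\Delta-M_2\|^2&\le(\mu^2+2\delta+l^2d^2)r^2,\\
\|x-y-(gx-gy)\|^2&\le(1-2p+t^2)r^2.
\end{aligned}
$$

Thus $\|Yx-Yy\|\le(\sigma+\rho T)r$. Inserting $R_{n,y}(Yx)$ between $R_{n,x}(Yx)$ and $R_{n,y}(Yy)$, we see from (3.5) and Lemma 2.3 that $F_n$ has Lipschitz constant

$$\theta_n=\sqrt{1-2p+t^2}+q+\eta_ne+\frac{\sigma+\rho T}{s_n},\qquad\text{and}\qquad\theta_n\to\theta:=P+\frac{\sigma+\rho T}{s}.$$

By (3.6), $F_n\to F$ pointwise, so $F$ is $\theta$-Lipschitz.

Either of (3.8) and (3.9) gives the inequality in

$$0>\frac{(J\rho-K)^2-(K^2-LJ)}{J}=J\rho^2-2K\rho+L=\sigma^2-\big(s(1-P)-\rho T\big)^2.$$

Since $s(1-P)-\rho T>0$ by (b4), it follows that $\sigma<s(1-P)-\rho T$, that is, $\theta<1$. By the Banach contraction principle, $F$ has exactly one fixed point $u$, and by Lemma 3.1 this is the only solution of (2.1).

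**Step 2: proof of (3.10).** Fix $\kappa\in(\theta,1)$ and consider only $n$ so large that $\theta_n\le\kappa$. Put $\omega_n=\|F_nu-u\|$. Then $\omega_n\to0$, and $\|F_nx-u\|\le\kappa\|x-u\|+\omega_n$ for every $x$. Taking $x=x_n,z_n,y_n$ in turn, we obtain from (3.4)

$$
\begin{aligned}
\|z_n-u\|&\le\|x_n-u\|+\omega_n+\|r_n\|,\\
\|y_n-u\|&\le\|x_n-u\|+2\omega_n+b_n\|r_n\|+\|q_n\|,\\
\|F_ny_n-u\|&\le\kappa\|x_n-u\|+\zeta_n,
\end{aligned}\tag{3.12}
$$

where $\zeta_n=3\omega_n+b_n\|r_n\|+\|q_n\|\to0$. If $x_n\to u$, then $F_ny_n\to u$ by (3.12). Since $p_n\to0$, this gives $\epsilon_n\to0$.

Now suppose that $\epsilon_n=o(a_n)$. Put $\pi_n=\sum_{\nu\ge n}p_\nu$, which tends to $0$, and $d_n=\|x_n+\pi_n-u\|$. Because $p_n=\pi_n-\pi_{n+1}$,

$$\epsilon_n=\big\|(x_{n+1}+\pi_{n+1}-u)-(1-a_n)(x_n+\pi_n-u)-a_n(F_ny_n+\pi_n-u)\big\|.$$

Together with (3.12) and $\|x_n-u\|\le d_n+\|\pi_n\|$, this yields

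$$d_{n+1}\le\big(1-(1-\kappa)a_n\big)d_n+\big[a_n(\zeta_n+2\|\pi_n\|)+\epsilon_n\big]. \tag{3.13}$$

Let $\tau>0$. From some index $n_0$ on, the square bracket is at most $(1-\kappa)a_n\tau$, and so

$$d_{n+1}-\tau\le\big(1-(1-\kappa)a_n\big)(d_n-\tau).$$

The factors $1-(1-\kappa)a_n$ are positive, so we may iterate:

$$d_{n+1}-\tau\le d_{n_0}\prod_{\nu=n_0}^{n}\big(1-(1-\kappa)a_\nu\big)\le d_{n_0}\exp\Big(-(1-\kappa)\sum_{\nu=n_0}^{n}a_\nu\Big)\longrightarrow0.$$

As $\tau$ is arbitrary, $d_n\to0$, and hence $x_n\to u$. This proves (3.10).

Finally, the sequence $x_n=u_n$ has $\epsilon_n=0$, and if $a_n\ge\beta>0$, then $\epsilon_n\to0$ implies $\epsilon_n=o(a_n)$. The last two assertions are therefore cases of (3.10). $\square$

**Remark 3.4.** Theorem 3.3 contains [5, Theorem 3.5] in full. Conditions (b1) and (b2) and the standing assumptions of this section are the assumptions made there on the operators. Condition (b3) follows from [5, (3.9)–(3.11)], and (b4) is [5, (3.12)–(3.14)] with the same constants. The requirement $\sum\|p_n\|<\infty$ of [5] implies that $\sum p_n$ converges. We have not used [5, (3.8)], the analogue of (3.5) for the exact resolvents.

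**Remark 3.5.** The splitting (3.11) and the bounds on its terms, which account for the constants in the statement, are taken from [5]. The first two lines of (3.12) correspond to [5, (3.25), (3.26)]. Inequality (3.13) is of the elementary type considered by Weng [14], and the lines following it are the standard argument for such inequalities.

**Remark 3.6.** Step 2 uses only two properties of the mappings $F_n$: they are eventually $\kappa$-Lipschitz for some $\kappa<1$, and $F_nu\to u$. Under (3.2), the implications (3.10) therefore hold for any such sequence of self-mappings of a Banach space.

## References

[1] A. Hassouni and A. Moudafi, "A perturbed algorithm for variational inclusions," *Journal of Mathematical Analysis and Applications*, vol. 185, no. 3, pp. 706–712, 1994.

[2] M. A. Noor, "New approximation schemes for general variational inequalities," *Journal of Mathematical Analysis and Applications*, vol. 251, no. 1, pp. 217–229, 2000.

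[3] Y.-P. Fang and N.-J. Huang, "H-monotone operator and resolvent operator technique for variational inclusions," *Applied Mathematics and Computation*, vol. 145, no. 2-3, pp. 795–803, 2003.

[4] Z. Liu and S. M. Kang, "Convergence and stability of perturbed three-step iterative algorithm for completely generalized nonlinear quasivariational inequalities," *Applied Mathematics and Computation*, vol. 149, no. 1, pp. 245–258, 2004.

[5] Z. Liu, S. M. Kang, and J. S. Ume, "The solvability of a class of general nonlinear implicit variational inequalities based on perturbed three-step iterative processes with errors," *Fixed Point Theory and Applications*, vol. 2008, Article ID 634921, 13 pages, 2008.

[6] L. S. Liu, "Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 194, no. 1, pp. 114–125, 1995.

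[7] L. C. Zeng, S. M. Guu, and J. C. Yao, "Characterization of H-monotone operators with applications to variational inclusions," *Computers & Mathematics with Applications*, vol. 50, pp. 329–337, 2005.

[8] F. Gürsoy, "On Huang and Noor's open problem," arXiv:1501.03318, 2015.

[9] D. Cortild and J. Peypouquet, "Krasnoselskii–Mann iterations: inertia, perturbations and approximation," *Journal of Optimization Theory and Applications*, 2025, doi:10.1007/s10957-024-02600-5.

[10] S. B. Nadler Jr., "Sequences of contractions and fixed points," *Pacific Journal of Mathematics*, vol. 27, no. 3, pp. 579–585, 1968.

[11] B. Delyon, M. Lavielle, and E. Moulines, "Convergence of a stochastic approximation version of the EM algorithm," *The Annals of Statistics*, vol. 27, no. 1, pp. 94–128, 1999.

[12] R. L. Karandikar and B. V. Rao, "Stochastic approximation in infinite dimensions," arXiv:2402.17258, 2024.

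[13] A. M. Harder and T. L. Hicks, "Stability results for fixed point iteration procedures," *Mathematica Japonica*, vol. 33, no. 5, pp. 693–706, 1988.

[14] X. Weng, "Fixed point iteration for local strictly pseudo-contractive mapping," *Proceedings of the American Mathematical Society*, vol. 113, pp. 727–731, 1991.
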